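# Rounding the shore formulation of capacitated hypergraph vertex separation without the integer round-up property

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a fractional solution of the shore formulation for the capacitated hypergraph vertex separator problem, with $k$ shores of capacity $u$, in which every vertex is covered either fully or not at all. Bastubbe and Lübbecke obtain an integer solution of the same value, provided that an associated Bin Packing instance has the integer round-up property. We show that without this property there is still an integer solution that loses only $O(u(\log\log\min\{k,u\})^8)$ vertices. The known bound on the Bin Packing integrality gap gives $O(u\log k)$, and a loss of $\Omega(u)$ can be unavoidable. Our result follows from the same bound on the total overflow that arises when a fractional packing into $k$ bins is rounded without opening further bins. The proof is existential.

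**Keywords** Hypergraph · Vertex separator · Bin packing · Integrality gap · Discrepancy

**Mathematics Subject Classification** 90C27 · 90C10 · 11K38

## 1 Introduction

An instance of the capacitated hypergraph vertex separator problem (CHVS) consists of a hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ without isolated vertices and positive integers $u$ and $k$. We seek at most $k$ disjoint vertex sets of size at most $u$, the *shores*, such that no hyperedge meets two of them. The shores should contain as many vertices as possible. The other vertices form the separator.

We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, and
$$\Lambda(n):=\big(\log_2\log_2(n+16)\big)^8 .$$
All implied constants are absolute.

**Applications and literature** The CHVS models the permutation of a matrix into bordered block-diagonal form. Exact methods are due to Borndörfer et al. [4], Bastubbe and Lübbecke [2], and Furini et al. [9]. The algorithm in [2] branches on whether a vertex belongs to the separator. Once these decisions are integral, it remains to pack components into shores. By Proposition 2 of [2] this is possible without loss if the resulting Bin Packing instance has the *integer round-up property*, that is, if its optimum is the rounded-up value of the Gilmore–Gomory relaxation [10].

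For general instances, Hoberg and Rothvoss [11] turn a fractional packing into $k$ bins into a packing into $k+O(\log k)$ bins. Giving up the extra shores loses $O(u\log k)$ vertices, and we know of no published bound with a better dependence on $k$. The number of extra bins cannot be bounded by a constant [15], even with three items per bin [7]. Ripatti [17] shows that $\Omega(\sqrt{\log k/\log\log k})$ extra bins can be necessary when all items exceed a quarter of the capacity. Hence any repair that keeps or drops whole components loses $\Omega(u\sqrt{\log k/\log\log k})$ vertices in the worst case.

A separator may, however, take a part of a component. The relevant quantity is therefore the total overflow of $k$ bins. It also underlies extensible bin packing [6] and early work maximization. For the latter, Palma Foster et al. [16] bound the multiplicative gap of the configuration LP.

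**Our contribution** We keep the assumption of [2] that the separator decisions are integral, and we remove the round-up assumption. The loss is $O(u\Lambda(\min\{k,u\}))$ vertices (Theorem 1). This replaces the factor $\log k$ by a power of $\log\log k$ and is below the barrier for whole components. It is optimal up to the factor $\Lambda$ (Example 1). We do not claim a polynomial-time algorithm.

The main step is a rounding theorem for triples of constant sum (Theorem 2). The link between such triples and discrepancy is due to Eisenbrand et al. [8]. Describing an item by its start, size and end goes back to the arc-flow model [18], and Doron-Arad [7] uses it to reduce to three items per bin. We also use rounding by binary digits [14], partial colouring by the pigeonhole principle [3], decompositions into short cycles (cf. [5]), and two-way rounding [13]. What we add is a way to cancel the colouring errors by changing the selected triples, at a cost controlled by entropy.

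## 2 Retrieving an integer solution

### 2.1 The shore formulation

Let $\mathcal R=\{R\subseteq\mathcal V:|R|\le u\}$. The LP relaxation of the formulation in [2] is
$$\max\Big\{\sum_{R\in\mathcal R}|R|\lambda_R\ :\ \sum_{R:\,R\cap e\ne\emptyset}\lambda_R\le1\ \ (e\in\mathcal E),\quad \sum_{R}\lambda_R\le k,\quad\lambda\ge0\Big\}.\tag{MLP}$$
Its integer solutions are the solutions of the CHVS. Put $z_v=\sum_{R\ni v}\lambda_R$ and $V^\lambda=\{v:z_v=1\}$.

**Theorem 1** *Let $\lambda$ be feasible for (MLP) with $z_v\in\{0,1\}$ for all $v\in\mathcal V$. Then there is an integer solution $\bar\lambda$, with all shores contained in $V^\lambda$, such that*
$$\sum_R|R|\bar\lambda_R\ \ge\ \sum_R|R|\lambda_R-O\big(u\,\Lambda(\min\{k,u\})\big).$$

**Example 1** Fix a Bin Packing instance with integer sizes $a_i$ and capacity $u_0$ that lacks the round-up property for the relaxation whose patterns are sets of items [12]. Let $k$ be its rounded-up LP value. For an integer $q\ge2$, take disjoint hyperedges of sizes $qa_i$ and let $u=qu_0$. The fractional packing gives an optimal solution of (MLP) with $z\equiv1$.

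In an integer solution each hyperedge meets at most one shore. Every assignment of the hyperedges to $k$ shores overloads some shore by at least $q$, so at least $u/u_0$ vertices are lost. This simple construction also confirms Conjecture 1 of [2].

### 2.2 From shores to triples

Let $\Delta=\{t\in\mathbb R^3_{\ge0}:t_1+t_2+t_3=1\}$. For a finitely supported measure $y$ on $\Delta$ put $F^y_a(x)=y\{t:t_a\le x\}$. For two measures of equal mass put
$$\operatorname{dist}(y,y')=\sum_{a=1}^3\int|F_a^y-F_a^{y'}|\,dx .$$

**Theorem 2** *Let $y$ be a nonnegative measure on $\Delta$ with integer total mass and at most $n$ support points. Then there is a nonnegative integer-valued measure $y'$ on $\Delta$ of the same mass with $\operatorname{dist}(y,y')=O(\Lambda(n))$.*

The support of $y'$ need not be contained in that of $y$. We first derive Theorem 1 from Theorem 2.

**Proposition 1** *Suppose that items of positive integer sizes have a fractional packing into $k$ bins of capacity $u$. That is, item sets of total size at most $u$ carry nonnegative weights of sum at most $k$, and every item is covered with weight exactly one. Then the items can be assigned to $k$ bins whose loads $\ell_1,\dots,\ell_k$ satisfy*
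$$\sum_{b=1}^k(\ell_b-u)^+=O\big(u\,\Lambda(\min\{k,u\})\big).$$

*Proof* Divide all sizes by $u$. Their sum is then at most $k$. Set aside the items smaller than $1/k$, so that $m\le k^2$ items remain.

Lay out the remaining items of each pattern consecutively in $[0,1]$. An item occupying $[\alpha,\beta)$ gives the point $(\alpha,\beta-\alpha,1-\beta)\in\Delta$, with the weight of the pattern. This defines a measure $y$ of mass $m$ whose second marginal is the multiset of sizes. The intervals containing a point $x$ have total weight at most $k$. For almost all $x$ this weight is $F_1^y(x)+F_3^y(1-x)-m$.

Round the support of $y$ within $\Delta$ to multiples of $1/\min\{u,k^2\}$. This changes nothing if $u\le k^2$, and it costs distance $O(1)$ otherwise. Theorem 2 now gives an integer measure $y'$ with
$$E:=\operatorname{dist}(y,y')=O(\Lambda(\min\{k,u\})).$$
View $y'$ as $m$ intervals $[t_1,1-t_3)$. If $N(x)$ of them contain $x$, then $\int(N-k)^+\le E$.

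Sweep $[0,1]$ with $k$ machines. An idle machine takes any untaken interval containing the current point and works on it until the interval ends. At $x$ exactly $\min\{k,N(x)\}$ machines work, so the length not worked on is at most $E$. Assign each interval to its machine, or arbitrarily if it has none. The total overflow is at most $E$. Replacing the intervals by the items, both sorted by length, adds at most $\int|F_2^y-F_2^{y'}|\le E$.

Finally, add the small items one at a time to a least loaded bin. That bin always has load below one, so the overflow of each bin grows by at most $1/k$. □

*Proof of Theorem 1* Call $v,w\in V^\lambda$ adjacent if they lie in a common hyperedge $e$. The sets containing $v$ have weight one, as do those containing $w$, and all of them meet $e$. Hence the same sets in the support of $\lambda$ contain $v$ and $w$. As observed in [2], every set in the support is therefore a union of components of $V^\lambda$.

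Thus $\lambda$ is a fractional packing of these components, and its value is $|V^\lambda|$. Apply Proposition 1 and delete $(\ell_b-u)^+$ vertices from bin $b$. A hyperedge meets at most one component, so the remaining sets are feasible shores. □

### 2.3 From triples to halving

Let $T$ be a finite family of triples in $[0,1)^3$. A *slot* $s$ is one of the three coordinates of a triple $t(s)$, and $x_s$ is its value. A colouring $\chi:T\to\{\pm1\}$ *keeps* the triples of colour $+1$. Its error is
$$f=\sum_s\chi(t(s))\,\mathbf 1_{[x_s,\infty)} .$$
So $f(x)$ is twice the number of kept slots up to $x$, minus the number of all slots up to $x$.

A *move* of length $\sigma$ raises a slot $s$ of a kept triple by $\sigma$ and lowers another slot $s'$ of that triple by $\sigma$. It preserves the sum of the triple. Its *effect* on the error is
$$2\big(\mathbf 1_{[x_{s'}-\sigma,\,x_{s'})}-\mathbf 1_{[x_s,\,x_s+\sigma)}\big).$$
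From now on $\|\cdot\|$ denotes the $L^1$ norm on $\mathbb R$.

**Proposition 2** *Let $L$ be a sufficiently large power of two, and let $|T|\le2^L$ be even. There are a colouring that keeps half of $T$ and moves of length less than $1/16$ on distinct kept triples such that the sum of $f$ and all effects has norm $O(\log^8L)$.*

*Proof of Theorem 2* Let $T\subset\Delta$ be a set of even size, viewed as a counting measure. Apply Proposition 2 to the triples $\frac18(t_1,\,3+t_2,\,6+t_3)$. The three coordinates stay in disjoint intervals after the moves, so the error splits into the errors of the three marginals. Undoing the scaling gives a family $T'$ of $|T|/2$ triples of sum one with $\operatorname{dist}(T,2T')=O(\Lambda(|T|))$.

The negative parts of the coordinates in $T'$ sum to at most this distance. We can thus push $T'$ into $\Delta$ and lose only a constant factor.

Let $b=\lceil\log_2n\rceil$. Round the weights of $y$ up or down to multiples of $2^{-b}$, preserving the mass. This costs distance at most $3$. For $r=b,\dots,1$, let $T$ be the set of points whose weight is an odd multiple of $2^{-r}$. Its size is even because the mass is an integer. Subtract $2^{-r}T$ and add $2^{1-r}T'$.

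The final weights are integers. The support always has at most $2^bn\le2n^2$ points, so the total cost is $3+\sum_r2^{-r}O(\Lambda(2n^2))=O(\Lambda(n))$. □

## 3 Halving a family of triples

This section proves Proposition 2. Partial colouring makes an error at each of about $L$ dyadic scales. Moves can cancel such an error where the density of the kept triples changes little between neighbouring scales, and entropy limits the total change. The entropy is large only if many slots crowd into a small set. In that case one slot of a triple is cheap, and the other two can be balanced over many scales at once. The *classes* below measure the amount of crowding.

Let $p$ be the least power of two with $2^p\ge L^{40}$. The classes are $h\in\{p,2p,4p,\dots,L\}$. A *cell* of level $j$ is an interval $[a2^j,(a+1)2^j)$ with $a\in\mathbb Z$. Levels satisfy $-30L\le j\le0$. We write $|X|$ for the length of a set $X\subseteq\mathbb R$, and $\operatorname{TV}$ for total variation.

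A quantity is *negligible* if its expected size, or expected norm, is $O(L^{-2})$. We shall discard $O(L)$ negligible terms in all.

### 3.1 Weights

For weights $w$ on $T$ and a cell $Q$, put $w(Q)=\sum_{s:\,x_s\in Q}w(t(s))$. The *density* $\rho_j(w)$ is the function equal to $w(Q)/|Q|$ on each cell $Q$ of level $j$.

For each class $h$ we start from zero weights and make one pass through $T$ for each level $j=-30L,\dots,0$. In pass $j$, the weight of a triple is raised by $2^{j-p}$ if the current density $\rho_j$ is below $1$ at one of its slots and below $2^{61h}$ at all three. Let $w_h^j$ be the weights after pass $j$, and define
$$Z_h(j)=\bigcup_{g\ge h}\ \bigcup_{i\ge j}\ \{x:\rho_i(w_g^i)(x)\ge2^{61g}\},$$
where $g$ ranges over classes.

A triple is *$(h,j)$-free* if it has no slot in $Z_h(j)$. Let $G_h(j)$ be the union of the cells of level $j$ that contain a slot of an $(h,j)$-free triple. Such a cell is *rich* (for $h$) if it contains at least $2^p$ of these slots. For $j>0$ put $G_h(j)=G_h(0)$. As $h$ or $j$ increases, $Z_h(j)$ shrinks and $G_h(j)$ grows.

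**Lemma 1** *For every class $h$ the following hold.*

(a) *Each weight in $w_h^j$ is at most $2^{j-p+1}$, their sum is at most $2$, and $\rho_j(w_h^j)\le2^{62h}$.*

(b) *$|Z_h(j)|\le2^{-60h}$. In particular, $Z_h(j)=\emptyset$ for $j>-60h$.*

(c) *A rich cell $Q$ of level $j$ has $w_h^j(Q)\ge|Q|$.*

(d) *The level-$j$ cells of $G_h(j)$ that are not rich have total length at most $2p$, summed over all levels $j$.*

*Proof* The first and third bounds in (a) are immediate from the rule. The potential $\int_0^1\min\{\rho_j,2\}$ is at most $2$. It does not decrease when we pass to the next level, and each raise increases it by at least $2^{j-p}$. This proves (a).

All densities thus have integral at most $6$. Hence $|Z_h(j)|\le6(30L+1)\sum_{g\ge h}2^{-61g}\le2^{-60h}$. As $Z_h(j)$ is a union of cells of level $j$, (b) follows.

If a rich cell had density below $1$ after pass $j$, then every $(h,j)$-free triple with a slot in it would have been raised. These raises alone give density at least $1$. This proves (c).

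For a cell $Q$ of level $j$, let $N(Q)$ count its slots of $(h,j)$-free triples. The count of a cell is at least the sum of the counts of its children. So among the cells with $2^r\le N(Q)<2^{r+1}$, those inside a maximal one form a chain. Their total length is at most $2$. Summing over $0\le r<p$ gives (d). □

Let $v_h^j$ be the restriction of $w_h^j$ to the triples that will finally be kept. With $S(\rho)=\int\rho\ln\rho$, define
$$D_{h,i}=S\big(\rho_{i-p}(v_h^{i-p})\big)-S\big(\rho_{i+p}(v_h^{i-p})\big)\qquad(-29L\le i\le-p).$$
By Jensen's inequality $D_{h,i}\ge0$.

**Lemma 2** *Whichever triples are kept, $\sum_iD_{h,i}=O(ph)$.*

*Proof* Let $S_j=S(\rho_j(v_h^j))$ and let $W_j\le2$ be the total weight of $v_h^j$. The derivative of $x\ln x$ is at most $1+62h$ on $(0,2^{62h}]$. Therefore
$$D_{h,i}\le S_{i-p}-S_{i+p}+O(h)\,(W_{i+p}-W_{i-p}).$$
Since $-1\le S_j\le O(h)$, the sum telescopes to $O(ph)$. □

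### 3.2 Classes of slots

Let $\tau_h(s)$ be the least level $j$ with $x_s\in G_h(j)\setminus Z_h(j)$. By Lemma 1(b) it exists, $\tau_L(s)=-30L$, and $\tau_p(s)<0$. Put
$$\theta_h(s)=2h\big(\lfloor\tau_h(s)/(2h)\rfloor-1\big).$$
Since $\tau_{2h}\le\tau_h$, we have
$$\tau_h-4h<\theta_h\le\tau_h-2h,\qquad\theta_{2h}\le\theta_h-2h.\tag{1}$$

The colouring will run in *steps* $j=-L+1,\dots,0$. The class of a slot in step $j$ is the least $h$ with $\theta_h(s)<j$. The class of a triple is the largest class of its slots. By (1), the class of a slot can at most halve from one step to the next. Slots of class $p$ are called *base slots*.

For $h>p$ and a step $j$ divisible by $h$, the *band* $(h,j)$ consists of the steps $j-h+1,\dots,j$. As $\theta_h$ is a multiple of $2h$, the slots and the triples of class $h$ stay the same throughout such a band. Put
$$U_{h,j}=G_h(j+3h)\setminus G_{h/2}(j).$$

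**Lemma 3** *A base slot of step $j$ lies in $G_p(j+4p)$. In band $(h,j)$, every slot of class $h$ lies in $U_{h,j}\cup Z_{h/2}(j)$, and every triple of class $h$ has a slot of class $h$ in $Z_{h/2}(j)$.*

*Proof* A base slot has $\tau_p<j+4p$. A slot of class $h$ in band $(h,j)$ has $\tau_h<j+3h$ and $\tau_{h/2}>j$. This gives the first two claims.

For a triple of class $h$, let $r$ be the least level at which it is $(h/2,r)$-free. All its slots have $\tau_{h/2}\le r$, so $r>j$. Hence one slot lies in $Z_{h/2}(r-1)\subseteq Z_{h/2}(j)$. This slot has $\tau_{h/2}=r$, the largest value in the triple, so its class is $h$. □

For each triple of class $h>p$ we fix such a slot for the duration of the band and call it the *anchor*. The other two slots are labelled the *first end* and the *second end*. An end of class $g$ is a *$g$-end*. Bands are nested, so the label of a $g$-end is fixed throughout a band of class $g$.

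### 3.3 Colouring

Distribute the triples independently and uniformly over $p$ *parts*. We colour the parts in parallel, by a procedure that is deterministic given the partition. Afterwards we multiply the colours in each part by an independent uniform sign. Let $\varepsilon\in\{\pm1\}^p$ be the vector of these signs.

**Lemma 4** *If the subset sums of a finite family of vectors take at most $2^b$ values, then there is a vanishing combination with coefficients in $\{0,\pm1\}$, of which at most $b$ are zero.*

*Proof* While more than $b$ vectors are unsigned, two distinct subsets of them have the same sum. Sign their symmetric difference accordingly. □

#### 3.3.1 Side equations

In each part, the triples coloured during band $(h,j)$ will satisfy equations $\sum_t\alpha_t\chi(t)=0$ of two kinds.

*First kind.* In every cell of level $j-19h$ inside $Z_{h/2}(j)$, the colours of the anchors of class $h$ sum to zero. There are at most $2^{-11h-j}$ such equations.

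*Second kind.* Consider any sign vector $\varepsilon$ and any level $i\in(j-21h,\,j-20h]$. Let $\bar v$ be the restriction of $w_h^{i-p}$ to the triples, from all parts, that were coloured before the band and are kept under $\varepsilon$. A cell $Q$ of level $i-p$ is *served* if
$$Q\subseteq U_{h,j}\setminus Z_{h/2}(i-p)\quad\text{and}\quad\bar v(Q)\ge|Q|/(8p).$$
A served cell is disjoint from $G_{h/2}(i-p)$. For each slot $s$ in it we may therefore fix another slot $s^*$ of the same triple that lies in $Z_{h/2}(i-p)$. For a function $\zeta$ define the measure
$$\Psi(\zeta)=\sum_{Q\text{ served}}\Big(\int_Q\zeta\Big)\sum_{s:\,x_s\in Q}\frac{\bar v(t(s))}{\bar v(Q)}\,\delta_{x_{s^*}} ,$$
where $\delta_x$ is the unit mass at $x$. Its total absolute mass is at most $\|\zeta\|$.

For each cell $Q'\subseteq Z_{h/2}(i-p)$ of level $i-p$ we impose the equation with coefficients
$$\alpha_t=\sum_{s\text{ an $h$-end of }t}\Psi(\mathbf 1_{[x_s,\infty)})(Q')\in[0,2],$$
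rounded down to multiples of $2^{-40L}$. There are at most $2^{-8h-j}$ cells $Q'$ for each of the $2^ph$ choices of $(\varepsilon,i)$.

Altogether a band has at most $2^{-h-j}$ equations. The signed partial sums in one equation take $2^{O(L)}$ values. Consequently,
$$\text{in step $j$ the side equations contribute at most $2^{-j}$ to $b$ in Lemma 4.}\tag{2}$$

#### 3.3.2 The procedure

Fix a part. Step $j$ consists of the operations (A), (B) and (C).

**(A) Opening bands.** Suppose that band $(h,j')$ starts in this step. In each cell of level $j'$, sort the first $h$-ends of the uncoloured triples and join them in consecutive disjoint pairs, called *links*. Do the same with the second $h$-ends. At most $2^{1-j'}$ of these ends stay *loose*. Over all classes, at most $2p2^{-j}$ ends are loose in step $j$.

The links of all open bands form a graph of maximum degree two on the uncoloured triples. Its cycles alternate between links of first ends and links of second ends, so they are even. We always colour entire components, with alternating colours. A link spans the half-open interval between its two ends. The *load* of a band at $x$ is the number of its links spanning $x$, including those of triples coloured meanwhile. Initially the load is at most $2$.

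**(B) Base rounds.** A *unit* is a component that has a base slot and no loose end. It is a path with at most three base slots, which belong to at most two triples. Round the positions of the base slots down to multiples of $2^{j-18p}$. Then repeat the following $9p$ times.

In each cell of level $j$, split the base slots of the uncoloured units into consecutive groups of size $240p$, the last one possibly smaller. Require that in each group both the colours and the colours times the rounded positions sum to zero. Apply Lemma 4 to the alternately signed units, with these equations and the side equations of all open bands.

The two sums of a group take at most $2^{20p}$ pairs of values. If there are $\nu$ units, then by (2) the number left uncoloured is at most
$$20p\Big(\frac{3\nu}{240p}+2^{-j}\Big)+2^{-j}\le\frac\nu4+21p2^{-j}.\tag{3}$$

**(C) Closing bands.** Treat the bands $(h,j)$ that end in this step in increasing order of $h$, and put $B=2^h$. Call the links of class $h$ *marked*. A cycle is *short* if it has between $1$ and $B^5$ marked links. A *switch* takes two marked links of the same kind (first or second) and pairs their four ends differently.

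Perform the switches of Lemma 5 below. Apply Lemma 4 to the alternately signed short cycles, with the side equations of all bands still open. Then close the band and remove its links. The triples coloured here have no slot of class below $h$, so they do not affect smaller classes.

**Lemma 5** *Suppose that the graph has at most $B^{17}2^{-j}$ marked links and at most $2B^42^{-j}$ vertices of degree one. By switches within cells of level $j$, one can put all but $B^{15/2}2^{-j}$ marked links on short cycles. The load increases by at most $228$ plus a function of norm $O(L/B^2)$.*

*Proof* We use $19$ rounds $r=34,\dots,16$. Suppose that at most $n=B^{r/2}2^{-j}$ marked links lie outside short cycles. We reduce their number to $n/\sqrt B$.

The *place* of a marked link consists of its kind and the dyadic interval of length $B/n$ that contains its left end. There are $2n/B$ places. We only switch links with the same place. This raises the load by at most $2$ between their left ends and does not raise it elsewhere.

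Consider the components that have a marked link and are not short cycles. Switches preserve degrees, so there are always at most
$$\kappa:=2B^42^{-j}+n/B^5$$
of them. Cut each into *segments* of $B^3$ consecutive marked links and a smaller remainder. Give the segments three types such that consecutive segments, cyclically on a cycle, differ in type. For each type take a maximal matching of its segments, where two segments may be matched if they contain links with the same place.

*Case 1: some matching has size $\mu\ge2\kappa+n/B^4$.* Choose two links with the same place in each matched pair. Form a multigraph whose vertices are the $\mu$ pairs and whose edges are the stretches of the components between consecutive chosen links. It has at least $2\mu-\kappa\ge3\mu/2$ edges, and every stretch contains a whole segment. At most $\mu/4$ stretches have more than $4B^4$ marked links. Delete these.

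The average degree is still at least $5/2$. A graph on $\mu$ vertices with this average degree has a cycle of length $O(\log(2\mu))$ [1], where loops and parallel edges count as cycles. Here this length is $O(L)$. With at most one switch per vertex, we turn this cycle into a component that has between $B^3$ and $O(LB^4)\le B^5$ marked links.

Set this component aside, cut the others anew, and repeat. Case 1 occurs at most $n/B^3$ times, so it adds load of norm $O(L/B^2)$.

*Case 2: all three matchings are smaller.* The matched segments and the remainders contain at most $13\kappa B^3+6n/B$ marked links. By maximality, each place occurs in at most three unmatched segments.

Scan each unmatched segment from its beginning. For the current marked link, find the last link of the segment with the same place. If the two differ, switch them so that the stretch between them closes to a short cycle. Continue after that last link.

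Each segment makes at most one switch per place and retains at most one marked link per place. So the load rises by at most $12$, and these segments retain at most $6n/B$ marked links. In total at most $13\kappa B^3+12n/B\le n/\sqrt B$ marked links remain outside short cycles. This ends the round. □

**Lemma 6** *Count the uncoloured triples of a part that have a slot of class at most $h$. For $h>p$ there are at most $2^{17h-j}$ when band $(h,j)$ opens, and at most $2^{8h-j}$ after it closes. For $h=p$ there are at most $2^{17p-j}$ before the base rounds of step $j$, and at most $60p2^{-j}\le2^{8p-j}$ after them. In particular, Lemma 5 always applies.*

*Proof* We use induction along the procedure. In the first step the opening bounds follow from $|T|\le2^L$. Later, slots enter class $h$ only from class $2h$, and only just after a band of class $2h$ has closed. Hence each opening bound follows from the preceding closing bound for $h$ or $2h$.

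By (3), at most $29p2^{-j}$ units survive the base rounds. Any other component with a base slot has a loose end and only one triple with a base slot. This gives the bound $60p2^{-j}$.

When band $(h,j)$ is about to close, the links of smaller classes have been removed. A triple of degree one has a loose end or a slot of class at most $h/2$. There are at most $(2p+B^4)2^{-j}$ such triples, so Lemma 5 applies. By (2), at most $2^{-j}$ short cycles stay uncoloured. The count is then at most
$$\big(B^4+2B^{15/2}+2B^5+2\big)2^{-j}\le B^82^{-j}.\qquad\square$$

#### 3.3.3 The resulting error

Apply the signs $\varepsilon$. We sort the terms of $f$ by the role that a slot had when its triple was coloured, and we sum over the parts.

The anchors of band $(h,j)$ contribute norm at most $p2^{17h-j}2^{j-19h}$, which is negligible.

The base slots of step $j$, at their rounded positions, contribute a function $b_j$. The effect of this rounding is negligible. By construction and Lemma 3, $b_j$ vanishes outside $G_p(j+4p)$ and has integral zero on every cell of level $j$. Moreover,
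$$|b_j|=O(p^3),\qquad\operatorname{TV}(b_j)\le3p2^{17p-j}.\tag{4}$$

The $h$-ends of band $(h,j)$ contribute an integer-valued function $f_{h,j}$ with at most $2p2^{17h-j}$ jumps. Linked ends have opposite colours, so Lemmas 3 and 5 give
$$f_{h,j}=0\text{ outside }U_{h,j}\cup Z_{h/2}(j),\qquad(|f_{h,j}|-230p)^+\text{ is negligible}.\tag{5}$$
By the side equations of the second kind, for every choice of $(\varepsilon,i)$,
$$\sum_{Q'}|\Psi(f_{h,j})(Q')|\le2^{-L}.\tag{6}$$

All these contributions vanish at $+\infty$, so the colours assigned so far sum to zero. In step $0$ every slot is a base slot, so at most $60p^2$ triples are left. Their number is even. Keep half of them and give the others colour $-1$. We obtain
$$f=\sum_jb_j+\sum_{\text{bands}}f_{h,j}+f_0,\qquad\mathbb E\|f_0\|=O(p^2).\tag{7}$$

Call a rich cell $Q$ of level $j$ *supplied* (for $h$) if $v_h^j(Q)\ge|Q|/(4p)$.

**Lemma 7** *A rich cell fails to be supplied with probability $O(p^22^{-p})$.*

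*Proof* We have $w_h^j(Q)\ge|Q|$, and each triple contributes at most $6\cdot2^{-p}|Q|$. By Chebyshev's inequality, every part receives at least $3|Q|/(4p)$, except with probability $O(p^22^{-p})$. Without its at most $60p$ leftover triples, each part then still has $|Q|/(2p)$. One of its two signs keeps at least half of this. All $p$ signs are unfavourable with probability at most $2^{-p}$. □

### 3.4 Transport

For a finite signed measure $c$, or a density, put
$$\varphi_\sigma(c)=\frac1\sigma\int\big(\mathbf 1_{[a-\sigma,a)}-\mathbf 1_{[a,a+\sigma)}\big)\,c(da).$$
Clearly $\|\varphi_\sigma(c)\|\le2|c|(\mathbb R)$. The next lemma produces this function by moves. The colouring is regarded as fixed.

**Lemma 8** *Let $-29L\le i\le-p$, $\sigma=2^i$, $v=v_h^{i-p}$ and $1\le A\le L$. Suppose that $|c|(Q)\le A\,v(Q)$ for all cells $Q$ of level $i-p$. Then there is a random set of moves of length $\sigma$ on distinct kept triples, using each $t$ with probability $O(Av(t)/\sigma)$, whose total effect is $\varphi_\sigma(c)+g+\xi$. Here*
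$$\mathbb E\|\xi\|=O(ApD_{h,i}+L^{-2}),$$
*the function $g$ vanishes at distance more than $2\sigma$ from the support of $c$, and*
$$|g|\le8,\qquad\Big|\int_{-\infty}^xg\Big|\le4\sigma\ \ (x\in\mathbb R),\qquad\int_{\mathbb R}g=0,\qquad\mathbb E\operatorname{TV}(g)=O(A/\sigma).$$

*Proof* Put $M=2^p$ and $\eta=\sigma/M$. We use the nodes $q=-M,\dots,1/\eta-1$ and identify $q$ with the cell $[q\eta,(q+1)\eta)$. Let $J_q=\mathbf 1_{[q\eta,\,q\eta+\sigma)}$.

For each kept triple $t$ and each ordered pair of distinct slots of $t$, lying in cells $q$ and $q'$, create an arc $q\to q'-M$ of capacity $24Av(t)$. The move that raises the first slot and lowers the second has effect $2(J_{q'-M}-J_q)$, up to norm $8\eta$.

Give node $q$ the supply $\beta(q)=c(q)-c(q+M)$. The supplies sum to zero, and $\sum|\beta(q)|\le12A$. Up to norm $O(A/M)$,
$$\varphi_\sigma(c)=-\sigma^{-1}\sum_q\beta(q)J_q .\tag{8}$$

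*Cuts.* Let $X$ be a set of nodes, and put $\partial(q)=\mathbf 1_X(q)-\mathbf 1_X(q-M)$ for $q\ge0$. Then $\beta(X)=\sum c(q)\partial(q)\le A\sum v(q)|\partial(q)|$.

Suppose that a triple has its slots in cells $q_1,q_2,q_3$ and that none of its arcs leaves $X$. The two arcs of a pair of slots show that $\partial(q_a)+\partial(q_b)\le0$ for $a\ne b$. So if one of the three values is $1$, the other two are $-1$. In all cases $\sum_a(|\partial(q_a)|+3\partial(q_a))\le0$. For any other triple this sum is at most $12$. If $W$ is the weight of the triples with an arc leaving $X$, then
$$\sum_qv(q)\big(|\partial(q)|+3\partial(q)\big)\le12W.\tag{9}$$

We claim that
$$\Big|\sum_qv(q)\partial(q)\Big|\le\frac16\sum_qv(q)|\partial(q)|+I,\qquad I=O(pD_{h,i}+1/M).\tag{10}$$
Write $\rho(Q)=v(Q)/|Q|$ for any cell $Q$. Fix a residue modulo $M$ and consider only the nodes with this residue. Each cell of level $i$ in $[0,1)$ contains exactly one of them. Call a cell $Q\subseteq[0,1)$ of level between $i$ and $i+p$ *flat* if $|\rho(q)-\rho(Q)|\le\rho(q)/6$ for all such nodes $q$ in $Q$.

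The sum of $\partial(q)$ over these nodes of $Q$ telescopes and has absolute value at most $1$. For a flat cell it follows that
$$\Big|\sum_{q\subseteq Q}v(q)\partial(q)\Big|\le\frac16\sum_{q\subseteq Q}v(q)|\partial(q)|+\eta\rho(Q).$$
So we may take for $I$ the sum, over all residues, of the terms $\eta\rho(Q)$ for the maximal flat cells $Q$ and the terms $\eta\rho(q)$ for the nodes $q\ge0$ in no flat cell.

The flat cells of level $i+p$ contribute at most $6/M$ in total. Charge every other maximal flat cell to its parent, and every uncovered node to its cell of level $i$. A charged cell $Q'$ is not flat. If $q$ is a node that violates flatness, the charge to $Q'$ is at most
$$2\eta\big(\rho(q)+\rho(Q')\big)=O\Big(\eta\big(\sqrt{\rho(q)}-\sqrt{\rho(Q')}\big)^2\Big).$$
Now use $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$. Summed over all residues, the charges at a level $l\in[i,i+p]$ are at most a constant times
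$$\int\Big(\sqrt{\rho_{i-p}(v)}-\sqrt{\rho_l(v)}\Big)^2\le S(\rho_{i-p}(v))-S(\rho_l(v))\le D_{h,i}.$$
This proves (10).

By (9) and (10), $\beta(X)\le24AW+6AI$. The arcs leaving $X$ have capacity at least $24AW$. By the max-flow min-cut theorem, there is an acyclic flow $y$ that ships all but $6AI$ of the positive supply to the nodes of negative supply.

*Paths.* Decompose $y$ proportionally: at each node, a path continues along an arc, or stops, with probability proportional to the corresponding amount of flow. Let $y_P$ be the amount on path $P$. Let $H_P=2(J_{q'}-J_q)$ if $P$ runs from $q$ to $q'$. By (8),
$$\Big\|\sum_P\frac{y_P}{2\sigma}H_P-\varphi_\sigma(c)\Big\|=O(AI+A/M).$$

Put $m=2^{p/2}$. Independently for each $P$, sample a Poisson number of copies with mean $my_P/(2\sigma)$. The sum of $H_P/m$ over the sample has mean $\sum_Py_PH_P/(2\sigma)$. Its pointwise variance has integral $O(A/m)$. By Cauchy–Schwarz its deviation from the mean is negligible.

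Sort the sample by initial node and split it into consecutive groups of $m$, the last one possibly smaller. Do the same by terminal node. The sampled paths are the edges of a bipartite multigraph on these groups, with maximum degree at most $m$. By König's theorem the edges split into $m$ matchings. Select one of them uniformly, and let
$$g=\sum_{P\text{ sampled}}\big(\mathbf 1_{P\text{ selected}}-1/m\big)H_P .$$

Let $E_1(x)$ be the sum of the coefficients $\mathbf 1_{P\text{ selected}}-1/m$ over the paths whose initial node $q$ has $q\eta\le x$. Define $E_2$ likewise for terminal nodes. Every full group contains exactly one selected path, so $|E_1|,|E_2|\le1$. The two functions agree for large $x$, and
$$\int_{-\infty}^xg=2\int_{x-\sigma}^x(E_2-E_1).$$
Together with $\sum_Py_P\le12A$, this gives all assertions about $g$.

*Moves.* Perform the moves along the selected paths. The expected number of moves on $t$ is at most $n_t:=72Av(t)/\sigma$. By Lemma 1(a), $n_t=O(A/M^2)$ and $\sigma\sum_tn_t=O(A)$. Along a path $P$ the effects telescope to $H_P$, up to $8\eta$ per move. This is negligible in total.

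Finally, omit all moves on triples that occur more than once. Each omission costs at most $4\sigma$. Repetitions between different sampled paths have expected cost $O(\sigma m\sum_tn_t^2)$, which is negligible.

The amount of flow that uses an arc $a$ and later an arc $a'$ is at most $y(a)y(a')/Y$, where $Y$ is the flow through the tail of $a'$. Summed over pairs of arcs of the same triple, this is at most $5\max_ay(a)$ per node. There are at most $2/\eta$ nodes, and $y(a)=O(A\eta/M)$. So repetitions within a path have expected cost $O(A/M)$. □

### 3.5 Cancelling the error

We now treat the two sums in (7). For the moment we allow different moves to use the same triple.

#### 3.5.1 The bands

**Lemma 9** *For each class $h>p$, random moves reduce $\sum_jf_{h,j}$ to expected norm $O(p^4)$.*

*Proof* Treat the bands in the order $j=0,-h,-2h,\dots$. In band $(h,j)$ choose the level $i\in(j-21h,\,j-20h]$ that minimizes $D_{h,i}$. By Lemma 2, the chosen values sum to $O(p)$ over all bands of this class. Put $\sigma=2^i$, and use $\bar v$, $\Psi$ and the served cells that belong to $i$ and the actual $\varepsilon$. Call the cells of level $i+p$ *blocks*.

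*Parity.* The effects of moves take even values, so we pass a remainder $\gamma_j$ from each band to the next, starting with $\gamma_h=0$.

On the blocks inside $U_{h,j}$ on which $f_{h,j}$ is constant, let $\tilde f$ be $f_{h,j}$ truncated to $[-230p,230p]$. Elsewhere let $\tilde f=0$. Blocks have length at most $2^{j-19h}$. By (5), Lemma 1(b) and the bound on the number of jumps, $f_{h,j}-\tilde f$ is negligible.

Put $\zeta=\tilde f+\gamma_{j+h}\mathbf 1_{U_{h,j}}$. This function is constant on blocks, since the blocks of the preceding band are larger. On each block where $\zeta$ is odd, add an independent uniform sign. Call the result $\hat\zeta$, and put $\gamma_j=\zeta-\hat\zeta$. Given $\zeta$, we have $\mathbb E\hat\zeta^\pm=\zeta^\pm$.

The part of $\gamma_{j+h}$ that is not passed on lies in $G_h(j+4h)\setminus G_h(j+3h)$. These parts and the last remainder have total norm at most $2$.

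*Tiling.* In each block of $U_{h,j}$ take $2^p$ points at spacing $\sigma$, with an independent uniform offset. For each point that lies in a served cell $Q$, make $|\hat\zeta|/2$ moves of length $\sigma$. Each of them independently picks a slot $s$ in $Q$ with probability $\bar v(t(s))/\bar v(Q)$. It raises $s$ and lowers $s^*$ if $\hat\zeta>0$, and does the reverse if $\hat\zeta<0$.

*Effects at the slots $s$.* These add up to $-\hat\zeta$, apart from a negligible term and a term of expected norm $O(p)$ times the unserved length of $U_{h,j}$. An unserved cell of $U_{h,j}$ is of one of the following kinds.

- It lies in $G_h(j+3h)\setminus G_h(j-22h)$. Over all bands these sets have total length at most $25$.
- It lies in $G_h(i-p)$ and is not rich. The total length is at most $2p$ by Lemma 1(d).
- It lies in $Z_{h/2}(i-p)$, or it is rich but not supplied. This length is negligible by Lemmas 1(b) and 7, even when summed over all $h$ candidates for $i$.
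- It is supplied and lies outside $Z_{h/2}(i-p)$. Then the triples that were uncoloured when the band opened give it density at least $1/(8p)$. Its slots have $\tau_h\le i-p$, and hence class at most $h$. By Lemma 6 at most $p2^{17h-j}$ triples are involved in all such cells, each of weight at most $2^{j-20h}$. So this length is negligible too.

The total cost over all bands is $O(p^2)$.

*Effects at the slots $s^*$.* Given $\zeta$, the contributions of different blocks are independent. Each is bounded by $O(p2^p)$, and their norms sum to $O(p)$. They are supported within distance $\sigma$ of $Z_{h/2}(i-p)$, on a set of length $O(2^{p-30h})$. By Cauchy–Schwarz, the deviation of their sum from its mean is negligible. The mean is
$$\varphi_\sigma(\Psi(\zeta^+))+\frac1\sigma\int\mathbf 1_{[a,a+\sigma)}\,\Psi(\zeta)(da).$$

The second term has norm at most $\sum_{Q'}|\Psi(\zeta)(Q')|+O(p2^{-p})$. By (6), the share of $\tilde f$ in this sum is negligible. The function $\gamma_{j+h}$ has conditionally independent mean-zero values on blocks of length at most $2^{j-18h}$. Hence
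$$\sum_{Q'}\mathbb E\,\big(\Psi(\gamma_{j+h})(Q')\big)^2\le2^{j-18h}.$$
There are at most $2^{-8h-j}$ cells $Q'$, so the share of $\gamma_{j+h}$ has expectation at most $2^{-13h}$. The second term is thus negligible.

For the first term, the definition of served cells gives $\Psi(\zeta^+)(Q')=O(p^2)\,v_h^{i-p}(Q')$. Apply Lemma 8 to $c=-\Psi(\zeta^+)$ with $A=O(p^2)$. The resulting $g$ is bounded and supported within $2\sigma$ of $Z_{h/2}(i-p)$, so it is negligible. The terms $\xi$ cost $O(p^3D_{h,i}+L^{-2})$ each, and $O(p^4)$ in total. □

#### 3.5.2 The base errors

For the base errors the function $g$ of Lemma 8 need not be negligible. However, its pointwise bounds do not depend on $A$, so we can pass it on to finer levels without growth.

**Lemma 10** *Random moves reduce $\sum_jb_j$ to expected norm $O(p^8)$.*

*Proof* We apply Lemma 8 with $h=p$ once at each level $i=-24p,\dots,-L+1$, in this order. For $-L<j\le0$, let $g_j$ be $b_j$ plus the function $g$ from the application at level $j$, if there is one. Let $\Gamma_j(x)=\int_{-\infty}^xg_j$. By (4) and Lemma 8,
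$$|g_j|=O(p^3),\qquad|\Gamma_j|=O(p^32^j),\qquad\int g_j=0,\qquad\mathbb E\operatorname{TV}(g_j)\le2^{18p-j}.$$
Also, $g_j$ vanishes at distance more than $2^{j+1}$ from $G_p(j+4p)$.

Let $K_\sigma(x)=(\sigma-|x|)^+/\sigma^2$. Differentiating $K_\sigma$ and using $K_{2\sigma}=K_\sigma*\frac14(\delta_{-\sigma}+2\delta_0+\delta_\sigma)$, we get
$$g_j*K_\sigma=\varphi_\sigma\Big(\frac{\Gamma_j}\sigma\Big),\qquad g_j*(K_\sigma-K_{2\sigma})=\varphi_\sigma\Big(\frac{2\Gamma_j-\Gamma_j(\cdot-\sigma)-\Gamma_j(\cdot+\sigma)}{4\sigma}\Big).$$
Use the first identity for $\sigma=2^{j-1}$ and the second for $\sigma=2^{j-2},\dots,2^{j-20p}$. This gives
$$g_j*K_{2^{j-20p}}=\sum_{i=j-20p}^{j-1}\varphi_{2^i}(c_{i,j}),\qquad|c_{i,j}|=O(p^3).$$
The left side differs from $g_j$ by norm at most $2^{j-20p}\operatorname{TV}(g_j)$, which is negligible.

It remains to cancel $\varphi_{2^i}(c_i)$ for each $i$, where $c_i=\sum_jc_{i,j}$. We have $|c_i|=O(p^4)$, and $c_i$ depends only on the applications at levels above $i$. There are $O(p)$ levels $i$ without an application, and they cost $O(p^5)$ in total. At any other level we split $c_i$ into three restrictions.

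*Outside $G_p(i+24p)$.* The function $c_i$ is locally constant at distance more than $3\cdot2^{i+20p}$ from this set, and it is zero at such distance from $[0,1)$. So $\varphi_{2^i}$ of this restriction vanishes except within $4\cdot2^{i+20p}$ of the multiples of $2^{i+24p}$ in $[0,1]$. Its norm is $O(p^42^{-4p})$, which is negligible.

*Inside $G_p(i+24p)$ but outside the supplied cells of level $i-p$.* The sets $G_p(i+24p)\setminus G_p(i-p)$ have total length at most $25p$ over all $i$. With Lemmas 1(d) and 7, these restrictions cost $O(p^5)$ in total.

*On the supplied cells.* Apply Lemma 8 to the negative of this restriction, with $A=O(p^5)$. Its support lies in the closure of $G_p(i-p)$, as was needed for $g_i$ above. By Lemma 2, the terms $\xi$ cost
$$O\Big(1+p^6\sum_iD_{p,i}\Big)=O(p^8).\qquad\square$$

#### 3.5.3 Combining the moves

*Proof of Proposition 2* By (7) and Lemmas 9 and 10, the error after all moves has expected norm $O(p^8)=O(\log^8L)$. All moves have length at most $2^{-24p}$. It remains to ensure that no triple is used twice.

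Condition on the colouring. The moves come in $O(L)$ batches, each being one tiling or one application of Lemma 8. Consider a batch with length $\sigma=2^i$ and weights $v=v_h^{i-p}$. Given all earlier batches, its expected number of moves on $t$ is
$$O(Lv(t)/\sigma)=O(L2^{-2p}).$$
So $t$ occurs in an earlier batch with probability $O(L^22^{-2p})$. Omitting the moves on such triples has expected cost $O(L^32^{-2p})$ per batch.

Lemma 8 uses distinct triples within its batch. In a tiling, each cell of level $i-p$ contains at most one of the points. Given the points and $\hat\zeta$, a move therefore shares its triple with another move of the batch with probability $O(p^22^{-p})$. The moves of a tiling have total length $O(p)$, so omitting these repetitions is negligible as well.

The expected norm is still $O(\log^8L)$, and some outcome attains this bound. □

## 4 Conclusion

Once the separator decisions are integral, the shore formulation can be rounded with a loss of $O(u\Lambda(\min\{k,u\}))$ vertices on every hypergraph. Hence the upper bound obtained by branching on the variables $z_v$ alone is within this amount of the optimum. By [17], the same guarantee is impossible if components must be kept or dropped as a whole.

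We have not optimized the exponent $8$. Two questions remain open. The first is whether the loss is always $O(u)$, which would match Example 1. The second is whether our bound can be attained in polynomial time, for which the pigeonhole argument of Lemma 4 would have to be replaced.
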